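# When Can a Team Stop Synchronizing? A Recurrence Threshold for a Class of Local LTL Tasks under Random Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with local linear temporal logic (LTL) tasks collaborate by providing services at the same instant, and they synchronize to make this happen. We ask when a team can stop synchronizing for good and rely on chance coincidences. Plans are fixed in advance. Action durations are independent, with one bounded, non-constant, log-concave integer law per agent. Other agents' services may appear under no temporal operators except *eventually* and *always*.

We assign to each recurrent collaboration a computable index: the least number of participants that must act in single attempts so that the others can safely repeat their parts. Finitely many synchronizations suffice, with positive probability or equivalently with probability arbitrarily close to one, exactly when the tasks can be met by collaborations of index at most two. For indices 0, 1 and 2, the best sustainable number of collaborations by time $T$ has order $T$, $\sqrt{T/\log\log T}$ and $\log T/\sqrt{\log\log T}$. For larger indices, each synchronization yields only a bounded expected number of collaborations before a conflict.

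*Key words:* temporal logic, multi-agent planning, synchronization, random durations, recurrence.

## 1 Introduction

Temporal logic allows each robot in a team to be given its own long-term mission, including the help that it needs from the others. In the framework of Tumova and Dimarogonas [14], helping means providing a service at the same instant as another agent. Their plans must work for all action durations, so every collaboration is preceded by a synchronization. Their experiments, however, draw durations at random from sets such as $\{5,\dots,10\}$. Two services then sometimes coincide by chance, and a mission that asks for infinitely many collaborations may tolerate the failed attempts. We study when chance can replace synchronization.

The difficulty is that chance also produces unwanted coincidences. Suppose that each robot alternates between taking a snapshot and uploading it over a shared channel. The team must take simultaneous snapshots infinitely often, and no two uploads may coincide. We show that two robots can do this with probability one without synchronizing. Three robots can do it with probability arbitrarily close to one, but not equal to one. Four robots fail almost surely under every fixed plan with finitely many synchronizations.

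Our contribution is an exact answer for the durations and tasks specified in Assumptions 1 and 2. These cover uniform laws on integer intervals and all three tasks in the case study of [14]. A participant in a collaboration can either *loop* through its part continually or be *punctual*, making one attempt at a planned time. The *index* is the least number of punctual participants that keeps an attempt free of conflicts. It determines the outcome as follows.

| Index | Best sustained count by time $T$, at arbitrarily small risk | Can recur at zero risk |
|---|---|---|
| $0$ | order $T$ | yes |
| $1$ | order $\sqrt{T/\log\log T}$ | yes |
| $2$ | order $\log T/\sqrt{\log\log T}$ | no |
| $\ge 3$ | finite | no |

Heuristically, agents drift apart by $\sqrt t$ in time $t$, so the $m$-th safe attempt takes place near time $m^2$. There, $k\ge1$ punctual agents coincide with probability about $m^{1-k}$. The sum over $m$ diverges exactly for $k\le2$, in analogy with Pólya's recurrence theorem [11]. The main work is to prove that no other plan does better. Counting expected conflicts does not suffice, because conflicts can come in rare, large bursts.

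Reducing synchronization has been studied mainly against worst-case timing. Kloetzer, Ding and Belta [7] remove synchronization points from a given periodic run. Bounded timing deviations and bounded asynchrony are treated in [16] and [12]. For local tasks, [13] restricts each synchronization to the agents concerned, and the recent scheme [9] exchanges messages before each collaboration. Rendezvous under bounded timing noise is studied in [15]. Closest in spirit is the work of Hermanns, Krčál and Vester [4], where randomly delayed agents use the passage of time to coordinate with high probability. Their agents observe time, communicate by handshakes and have reachability goals. We know of no earlier characterization of when recurrent collaboration can continue without clocks or further synchronization. Our proofs use two classical ideas: the second-moment method [3], and stopping at the first visit to a set to control later visits, as in [2].

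Sec. 2 collects the facts we use, and Sec. 3 states the problem. Sec. 4 defines the index and constructs the plans. Sec. 5 proves correctness and optimality. Sec. 6 works out the example, and Sec. 7 concludes.

## 2 Preliminaries

We use LTL with the operators $\mathsf X,\mathsf U,\mathsf F$ and $\mathsf G=\neg\mathsf F\neg$. Every formula, even with past operators, translates effectively into a Büchi automaton [1, 8].

A nonnegative sequence $q$ on $\mathbb Z$ is *log-concave* if its support is an interval and $q(s)^2\ge q(s-1)q(s+1)$. Such a sequence with finite support is unimodal and satisfies $q(s-x)q(s-y)\ge q(s)q(s-x-y)$ for $x,y\ge0$. Convolution preserves log-concavity [6].

Let $S(n)$ be a sum of $n$ i.i.d. integer variables in $[0,b]$ with mean $\mu$ and variance $\varsigma^2$, whose support contains two consecutive integers. We use three standard facts.

* **(F1)** Uniformly in $s$, $\Pr(S(n)=s)=(2\pi\varsigma^2n)^{-1/2}e^{-(s-\mu n)^2/(2\varsigma^2n)}+O(1/n)$ [10, Ch. VII].
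* **(F2)** For $x>0$, $\Pr(\max_{j\le n}|S(j)-\mu j|\ge x)\le2e^{-2x^2/(nb^2)}$ [5].
* **(F3)** Let $(\mathcal A_j)$ be a filtration and $E_j\in\mathcal A_{j+1}$. If $\sum_j\Pr(E_j\mid\mathcal A_j)=\infty$ almost surely (a.s.), then $\sum_{j\le n}\mathbf 1_{E_j}\big/\sum_{j\le n}\Pr(E_j\mid\mathcal A_j)\to1$ a.s. [17, §12.15].

The positive constants $c,C$ may change from line to line. They depend on the agents, tasks and duration laws, but never on the plan.

## 3 Problem Formulation and Approach

**Agents and plans.** We use the model of [14]. Agent $i\in\{1,\dots,N\}$ has a finite deterministic transition system $\mathcal T_i$ and its own set of services $\Pi_i$. Each action is either *silent* or labeled by a subset of $\Pi_i$, which is provided at the instant the action starts. Every state has a silent self-loop.

A *plan* fixes for each agent an infinite trace and the positions at which it requests synchronization. All agents make equally many requests. Their $m$-th requests form a *barrier*: they wait for one another and then start their next actions together. Apart from barriers, each agent starts at time 0 and executes its actions without pause. As in Problem 1 of [14], a plan does not react to clocks or observations.

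**Durations.** We replace arbitrary durations by random ones.

**Assumption 1.** All durations are independent. Those of agent $i$, silent actions included, have a log-concave law with support $\{a_i,\dots,b_i\}$, where $1\le a_i<b_i$.

We write $\mu_i$ for the mean of this law and put $b=\max_ib_i$.

**Specifications.** The *local word* of agent $i$ has one letter for each of its non-silent actions, namely the set of services that all agents provide at that instant. The task $\phi_i$ is *satisfied* if this word is infinite and is a model of $\phi_i$.

**Assumption 2.** Each $\phi_i$ is generated by
$$\phi::=\psi\mid\pi\mid\neg\phi\mid\phi\vee\phi\mid\mathsf F\phi .$$
Here $\pi$ is a service of another agent, and $\psi$ is a *private* formula: any LTL formula over $\Pi_i$, with past operators allowed.

Private formulas are treated as atoms below. Past operators bring tasks such as $\mathsf{GF}(a\wedge\mathsf X(a'\wedge\pi))$, with $a,a'\in\Pi_i$, into this form.

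**Example 1.** Robot $i$ has two states and must alternate the services $\mathit{snap}_i$ and $\mathit{up}_i$. A graph $\mathcal H$ on the robots records whose uploads interfere. The tasks are
$$\phi_i=\mathsf G\neg\Big(\mathit{up}_i\wedge\bigvee_{ij\in\mathcal H}\mathit{up}_j\Big)\wedge\mathsf{GF}\bigwedge_{j=1}^N\mathit{snap}_j .$$

**Problem 1.** Under Assumptions 1 and 2, decide whether some plan with finitely many barriers satisfies all tasks with positive probability. Determine how close to one this probability can be made, and how often the agents can collaborate after the last barrier.

We first reduce the tasks to a synchronized prefix followed by conflicts to avoid and goals to repeat. We then classify the goals by their index.

## 4 Problem Solution

### 4.1 Regimes

**Routine graphs.** For agent $i$, take a Büchi automaton for $\mathsf G\bigwedge_\psi(x_\psi\leftrightarrow\psi)$, where $\psi$ ranges over the private atoms of $\phi_i$ and the $x_\psi$ are fresh propositions. The *routine graph* $\mathcal R_i$ is its product with $\mathcal T_i$. The automaton moves only on non-silent actions, and each non-silent edge records values of the $x_\psi$. An edge is *accepting* if it is non-silent and enters an accepting state.

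Every trace with infinitely many non-silent actions lifts to a walk with infinitely many accepting edges. On any such walk, the recorded values are correct. We therefore regard the traces in a plan as walks.

A *joint step* is a tuple $\sigma=(\sigma_i)_i$, where $\sigma_i$ is a non-silent edge of $\mathcal R_i$ or $\bot$. Its *participants* are $I(\sigma)=\{i:\sigma_i\ne\bot\}$. The non-silent edges started at time $t$ form the joint step $\omega(t)$.

**Conflicts and goals.** A *valuation* $v$ assigns a truth value to each subformula $\mathsf F\theta$ of each $\phi_i$, separately for each $i$. Let $\theta[v]$ be $\theta$ with its outermost $\mathsf F$-subformulas replaced by their values. This formula can be evaluated on any joint step in which $i$ participates. Consider the set
$$\{\sigma: i\in I(\sigma),\ \sigma\models\theta[v]\}.$$
If $v(\mathsf F\theta)$ is true, this set is a *goal*. Otherwise its elements are *conflicts*. For each $i$, the set $\{\sigma:\sigma_i\text{ is accepting}\}$ is a further goal.

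**Definition 1 (Regime).** Given $v$, delete from each $\mathcal R_i$ the edges that are conflicts when taken alone. A *regime* $(v,K)$ selects a strongly connected component $K_i$ of each remaining graph.

The regime is *reachable* if some finite path in the synchronous product of the original graphs $\mathcal R_i$ has these properties:

* It leads from the initial vertices into $\prod_iK_i$ and contains a non-silent edge of every agent.
* Every $\phi_i$ is true when evaluated backwards along its finite local word by $\mathsf F\theta\equiv\theta\vee\mathsf{XF}\theta$, using $v$ beyond the last letter.

**Lemma 1.** (a) Suppose that an execution begins with a path as in Definition 1, has no conflict afterwards, and meets every goal infinitely often. Then it satisfies all tasks.

(b) Every execution satisfying all tasks has a valuation $v$ for which it has finitely many conflicts and meets every goal infinitely often. If its walks eventually use only edges of the components of a regime $(v,K)$, then this regime is reachable.

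*Proof.* (a) The accepting goals make the private values correct. By induction on subformulas, each $\mathsf F\theta$ has the value $v(\mathsf F\theta)$ at all positions after the path. The backward evaluation is therefore correct.

(b) The truth value of $\mathsf F\theta$ is non-increasing along a word. Let $v$ give its limit. At late positions $\theta$ agrees with $\theta[v]$, which proves the first claim. For the second, take a sufficiently long prefix. Turn each instant into one synchronous move, giving a silent self-loop to every agent that starts no action then. ∎

### 4.2 The Index

**Definition 2 (Index).** Fix $v$ and a joint step $\sigma$. A set $P\subseteq I(\sigma)$ is *admissible* if there are closed walks $Z_i$ in $\mathcal R_i$ through $\sigma_i$, for $i\in I(\sigma)\setminus P$, such that no conflict $\sigma'$ satisfies
$$\sigma'_i\in\{\sigma_i,\bot\}\ \ (i\in P),\qquad \sigma'_i\in Z_i\cup\{\bot\}\ \ (i\in I(\sigma)\setminus P),\qquad \sigma'_i=\bot\ \ (i\notin I(\sigma)).$$
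The *index* $\kappa(\sigma)$ is the least size of an admissible set. In a regime $(v,K)$, the index $\kappa(\Gamma)$ of a goal $\Gamma$ is the least index of a step in $\Gamma$ whose edges lie in the $K_i$. We put $\min\emptyset=\infty$.

The agents in $P$ are *punctual*, and the other participants are *looping*. The walks $Z_i$ witnessing admissibility contain no deleted edge, so they lie in $K_i$ whenever $\sigma_i$ does. They can be taken to be simple cycles, so the index is computable.

### 4.3 The Unsynchronized Schedule

Suppose that every goal of a regime has index at most 2. For each goal, fix $\sigma$, $P$ and $(Z_i)$ attaining its index. Let the agents start together, at time 0, from vertices of the $K_i$.

Number each agent's actions from 0. Action $n$ of agent $i$ starts at the random time $S_i(n)$, and we call $\mu_in$ its *nominal time*. These two times differ by a factor of at most $b$. Put
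$$T_m=(4b^2)^m,\qquad D_m=6b\sqrt{T_m\log\log T_m}.$$
*Epoch* $m$ consists of the actions with nominal time in $[T_m,2T_m)$. They start in $[T_m/b,\,2bT_m)$, so different epochs never overlap in real time.

**Algorithm 1 (Schedule).** Agents take silent self-loops unless told otherwise. To act "at $u$" means to begin with the first action of nominal time at least $u$. From a large epoch $m_0$ on, serve the goals cyclically, using $N+1$ epochs for each.

1. In the $i$-th of the first $N$ epochs, agent $i$, if it participates, walks in $K_i$ to the source of $\sigma_i$.
2. The next epoch $m$ is a *working epoch*. With $D=D_m$, divide it into $\lfloor T_m/(5D)\rfloor$ rounds of nominal length $5D$. In the round beginning at $u$:
   * Each looping agent repeats $Z_i$ from $u$ until it first completes a lap after $u+2D$.
   * Each punctual agent takes $\sigma_i$ at $u+D$.
   * The punctual agents return in $K_i$ to the sources of their edges, the first at $u+3D$ and the second at $u+4D$.

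All positioning and return walks are shortest paths. We take $m_0$ so large that each of these walks and each $Z_i$ has nominal length below $D_{m_0}/4-b$.

If all indices are at most 1, there is also a *cautious variant*. It uses $D=T_m/5$, hence one round per working epoch, and omits the return walks.

## 5 Solution Analysis and Discussion

Assumptions 1 and 2 are in force throughout. Until Theorem 2, there are no barriers after time 0. Let $U_\Gamma(T)$ count the times $t<T$ with $\omega(t)\in\Gamma$, and put
$$f_0(T)=T,\qquad f_1(T)=\sqrt{T/\log\log T},\qquad f_2(T)=\log T/\sqrt{\log\log T}.$$

Write $p_i(n,s)=\Pr(S_i(n)=s)$, with value 0 for $n<0$. Let $\mathcal F_r$ record the durations of all actions started by time $r$. It determines the number $x_i$ and the start time $r_i\in(r,r+b]$ of each agent's next action. Given $\mathcal F_r$, the agents are independent, and for $t>r$,
$$\Pr(S_i(n)=t\mid\mathcal F_r)=p_i(n-x_i,\,t-r_i).\tag{1}$$

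**Lemma 2.** (a) For $s\ge1$, the sequence $n\mapsto p_i(n,s)$ is unimodal, has sum at most 1, and is bounded by $C/\sqrt s$.

Now let $s$ exceed a suitable constant, let $1\le g\le\log\log s$, and put $z=s/\mu_i$.

(b) If $|n-z|\le g\sqrt s$, then $p_i(n,s)\ge e^{-Cg^2}/\sqrt s$.

(c) If $n'$ is obtained by moving $n$ at most $g\sqrt s$ towards $z$, possibly past it, then $p_i(n,s)\le e^{Cg^2}p_i(n',s)$.

*Proof.* (a) The sequence $q=p_i(n-1,\cdot)$ is log-concave. Averaging $q(s-x)q(s-y)\ge q(s)q(s-x-y)$ over two independent durations $x,y$ gives
$$p_i(n,s)^2\ge p_i(n-1,s)\,p_i(n+1,s).$$
The support in $n$ is the integer interval $[s/b_i,s/a_i]$, so unimodality follows. The events $S_i(n)=s$ are disjoint, which bounds the sum. The last bound follows from (F1).

(b) Here $n$ has order $s$. The main term of (F1) is at least $e^{-Cg^2}/\sqrt s$, which dominates the error $O(1/s)$.

(c) If $|n'-z|\le g\sqrt s$, use (a) and (b). Otherwise $n'$ lies between $n$ and $\lfloor z\rfloor$. Then $p_i(n',s)\ge\min\{p_i(n,s),p_i(\lfloor z\rfloor,s)\}\ge c\,p_i(n,s)$. ∎

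### 5.1 Correctness of the Schedule

**Lemma 3.** Under Algorithm 1, a conflict occurs with probability at most $2N/(m_0-1)$. Almost surely, there are finitely many conflicts and $\liminf_TU_\Gamma(T)/f_{\kappa(\Gamma)}(T)>0$ for every goal $\Gamma$. The cautious variant has no conflicts and a.s. meets every goal infinitely often.

*Proof.* *Safety.* Call $m$ *regular* if every action of nominal time at most $2T_m$ starts within $D_m/4$ of that time. By (F2), $m$ is irregular with probability at most $2N(\log T_m)^{-9/4}\le2N/m^2$. In particular, a.s. all large $m$ are regular.

In a regular working epoch, the looping phases and the individual return walks are pairwise disjoint in real time. A looping phase, including its punctual attempts, has no conflict by Definition 2. An agent moving alone in $K_i$ causes none by Definition 1. This proves the claims on conflicts. The cautious variant has no return walks, so its safety needs no regularity.

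*From trials to successes.* Fix a goal and a large constant $s_*$. If $P\neq\emptyset$, a *trial* is a time at which all punctual agents take their edges $\sigma_i$ of the same round. If $P=\emptyset$, the trials of a round are the multiples of $s_*$ in $[u+3D/4,\,u+5D/4]$. Late trials are at least $s_*$ apart.

Condition on the punctual agents' durations, which fixes the trials. Let $t$ be a trial in a late regular epoch. The first $s_*$ actions that a looping agent starts after $t-s_*$ all belong to its laps. One of them takes $\sigma_i$ and has number within $|Z_i|$ of $x_i+(t-r_i)/\mu_i$. By (1) and Lemma 2(b), given $\mathcal F_{t-s_*}$, all looping agents start their edges $\sigma_i$ at $t$ with probability at least $c$. In that case $\omega(t)=\sigma$.

By (F3), if there are infinitely many trials, then a.s. the successful ones have positive lower density among them. It remains to count trials.

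*At most one punctual agent.* A working epoch has at least $cT_m$ trials if $P=\emptyset$, and at least $cT_m/D_m$ if $|P|=1$. The last working epoch of this goal completed by time $T$ has $T_m\ge cT$. This gives the rates $f_0$ and $f_1$. The cautious variant has a trial in every late working epoch.

*Two punctual agents.* Let $n_{i,m}=\lceil T_m/(2\mu_i)\rceil$, and let $\mathcal E_m$ record the first $n_{i,m}$ durations of each $i\in P$. The trials of epoch $m$ are determined by $\mathcal E_{m+1}$. Put
$$Y_m=T_m^{-1/2}\sum_{i\in P}|S_i(n_{i,m})-\mu_in_{i,m}|.$$
Then $Y_m\le Y_{m-1}/2+\xi_m$, where the $\xi_m$ are the corresponding normalized deviations of the increments. They are independent with bounded second moments. The strong law gives $\sum_{l\le m}Y_l\le Cm$ for all large $m$, a.s. Hence, for a large constant $y$ and all large $m$, at least $cm$ of this goal's working epochs $l\le m$ have $Y_l\le y$.

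Suppose that $Y_m\le y$, and let $X$ count the trials of epoch $m$. By Lemma 2(b), given $\mathcal E_m$, a punctual agent makes its attempt at any given time within $\sqrt{T_m}$ of $u+D$ with probability at least $c/\sqrt{T_m}$. Each round thus has a trial with probability at least $c/\sqrt{T_m}$, and
$$\mathbb E[X\mid\mathcal E_m]\ge c\sqrt{T_m}/D_m\ge c/\sqrt{\log m}.$$
Given the durations preceding one round's attempts, a trial $d$ rounds later has probability at most $C/\sqrt{dD_m}$, by (F1). The sum over $d\le T_m/D_m$ is bounded. So $\mathbb E[X^2\mid\mathcal E_m]\le C\,\mathbb E[X\mid\mathcal E_m]$, and Cauchy–Schwarz gives
$$\Pr(X\ge1\mid\mathcal E_m)\ge c/\sqrt{\log m}.$$
By (F3), a.s. the first $m$ epochs eventually contain at least $cm/\sqrt{\log m}$ trials. Since $m$ has order $\log T_m$, this is the rate $f_2$. ∎

### 5.2 Bounds for Arbitrary Plans

Fix a valuation and let the agents follow arbitrary walks in the $\mathcal R_i$. Fix $t_0\ge0$, and let $\tau\in[t_0,\infty]$ be the first time from $t_0$ on at which a conflict occurs. We consider windows $[T,2T)$, where $T=2^J\ge2t_0$ and $J$ exceeds a suitable constant. Put
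$$\varepsilon_J=\Pr(T/2<\tau<2T),\qquad\text{so that}\qquad\sum_J\varepsilon_J\le2.$$

Call a joint step *hazardous* if replacing some (possibly none) of its components by $\bot$ gives a conflict. Let $H_J$ count the times $t<\tau$ in the window at which $\omega(t)$ is hazardous.

**Lemma 4.** $\mathbb EH_J\le C\varepsilon_J$.

*Proof.* Let $r=t-b-1$, so that every $r_i<t$. Given $\mathcal F_r$, each agent starts no action at $t$ with probability at least $c$. Indeed, prescribe durations $b_i$ until $t$ is reached or passed. If they end exactly at $t$, shorten the last by one and follow it by $b_i\ge2$.

By conditional independence, for each conflict $\sigma'$,
$$\Pr(\omega(t)=\sigma'\mid\mathcal F_r)\ge c\Pr\big(\omega_i(t)=\sigma'_i\text{ for all }i\in I(\sigma')\mid\mathcal F_r\big).$$
Sum over $\sigma'$ and integrate over $\{\tau>r\}$. This gives $\Pr(\omega(t)\text{ hazardous},\,\tau>t)\le C\Pr(r<\tau\le t)$. Now sum over $t$. ∎

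Let $C_0=4(1+2e)$, where $e$ is the largest number of edges in a routine graph. For $L\ge1$, call a set of integers *$L$-sparse* if any $\lceil L\rceil$ consecutive integers contain at most $C_0$ of its elements.

**Lemma 5.** Let $h$ be a positive integer and $L\ge\max\{1,\sqrt{h/2}\}$. Suppose that each of $k\in\{1,2,3\}$ agents has an $L$-sparse set of marked action numbers. Given $\mathcal F_r$, the expected number of times in $[r+h,r+2h)$ at which all $k$ start marked actions is at most
$$C(1+h/L)\,h^{-(k-1)/2}.$$

*Proof.* We may assume $h>2b$, so that $t-r_i\ge h/2$ for these times $t$. Cut the unimodal sequence (1) into blocks of length $\lceil L\rceil$, with a cut at a mode. Except in the two central blocks, the maximum over a block is at most the average over its neighbor towards the mode. By Lemma 2(a), a given agent therefore starts a marked action at $t$ with probability at most $C(h^{-1/2}+1/L)\le Ch^{-1/2}$.

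Use this for $k-1$ of the agents. The remaining one starts at most $h$ consecutive actions in the interval, of which at most $C_0(1+h/L)$ are marked. Independence finishes the proof. ∎

The next lemma is the main estimate. It compares each collaboration with a nearby hazardous step, looking back just far enough for drift to turn one into the other.

**Lemma 6.** Let $\kappa(\sigma)\ge k$, where $k\in\{1,2,3\}$. Let $X_J$ count the times $t<\tau$ in the window with $\omega(t)=\sigma$. For $1\le g\le\sqrt{\log J}$,
$$\mathbb EX_J\le\frac{C\,T^{1-k/2}}{g}+C\varepsilon_J\cdot\begin{cases}e^{Cg^2}\sqrt T,&k=1,\\ e^{Cg^2}+J,&k=2,\\ e^{Cg^2},&k=3.\end{cases}$$

*Proof.* If $\sigma$ is hazardous, use Lemma 4. Otherwise $I=I(\sigma)$ is admissible, so $|I|\ge k$.

*Step 1: gaps.* For $i\in I$, let $A_i$ be the set of action numbers at which $i$ takes $\sigma_i$. A *gap* is an interval $[n,n^+)$ between consecutive elements of $A_i$. Its actions form a closed walk through $\sigma_i$. For each edge used in a gap, fix one action number in that gap where it is used, its *representative*.

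For $n\in A_i$, let $\ell_i(n)$ be the larger length of the two gaps with endpoint $n$, or $\infty$ if either is missing. Let $A_i(L)$ consist of all $n\in A_i$ with $\ell_i(n)\ge L$, together with the representatives of their gaps.

This set is $L$-sparse. A block of $\lceil L\rceil$ consecutive integers contains at most two such $n$, because the middle one of three would have $\ell_i<L$. Outside the block, only the nearest element of $A_i$ on each side can contribute a representative to it. Each of these at most four elements contributes at most $1+2e$ numbers.

*Step 2: shadows.* For $\mathbf n\in\prod_{i\in I}A_i$, order $I$ by decreasing $\ell_i(n_i)$, breaking ties in a fixed way. Let $P$ consist of the first $k-1$ agents and $Q$ of the first $k$. Let $L(\mathbf n)$ be the $k$-th value.

Suppose that $L(\mathbf n)<\infty$. A *shadow* of $\mathbf n$ is a tuple $\mathbf n'$ such that:

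* $n'_i=n_i$ for $i\in P$;
* for $i\in I\setminus P$, $n'_i$ is a representative of one of the two gaps at $n_i$;
* the edges numbered by $\mathbf n'$ form a hazardous step, with silent edges read as $\bot$.

Since $|P|<\kappa(\sigma)$, the set $P$ is not admissible. Hence **for every choice of one of the two gaps for each $i\in I\setminus P$, there is a shadow using the chosen gaps.**

Every shadow satisfies $|n_i'-n_i|\le L(\mathbf n)$ for all $i$, and $n_i'\in A_i(L(\mathbf n))$ for $i\in Q$. A given $\mathbf n'$ is a shadow of at most $2^N$ tuples.

Write $\mathbf n@t$ for the event that $S_i(n_i)=t$ for all $i\in I$. Call $\mathbf n$ *small* if $L(\mathbf n)\le\sqrt T$, *medium* if $\sqrt T<L(\mathbf n)\le g\sqrt T$, and *large* otherwise.

*Step 3: large tuples.* When a large tuple occurs, some $k$ agents start actions in their sets $A_i(g\sqrt T)$. Apply Lemma 5 with $r=0$ and $h=T$ to each set of $k$ agents. The expected contribution is at most $CT^{1-k/2}/g$.

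*Step 4: comparison.* For a small or medium tuple, put
$$d(\mathbf n)=\min\{T/2,\ L(\mathbf n)^2+s_1\},$$
where $s_1$ is a large integer constant. Fix $t$ in the window and condition on $\mathcal F_r$, where $r=t-d(\mathbf n)$. Then $t-r_i\ge d(\mathbf n)/2$. So $L(\mathbf n)\le2\sqrt{t-r_i}$ for small tuples, and $L(\mathbf n)\le2g\sqrt{t-r_i}$ for medium ones.

For each $i\in I\setminus P$, choose the gap at $n_i$ that points towards $x_i+(t-r_i)/\mu_i$. Take a shadow using these gaps. Lemma 2(c) applies, since $s_1$ and $J$ are large and $2g\le2\sqrt{\log J}$. With (1) and conditional independence, it gives
$$\Pr(\mathbf n@t\mid\mathcal F_r)\le M\sum_{\mathbf n'\text{ shadow of }\mathbf n}\Pr(\mathbf n'@t\mid\mathcal F_r),$$
where $M=C$ for small tuples and $M=e^{Cg^2}$ for medium ones. Integrating over $\{\tau>r\}$,
$$\Pr(\mathbf n@t,\ \tau>t)\le M\sum_{\mathbf n'}\Pr\big(\mathbf n'@t,\ \tau>t-d(\mathbf n)\big).$$

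Now sum over $t$ and over one of the two classes. At most one tuple $\mathbf n'$ occurs at each time. The class therefore contributes at most $2^NM\,\mathbb EW$, where $W$ counts the times $t$ in the window at which there occurs a shadow of some $\mathbf n$ in the class with $t-d(\mathbf n)<\tau$.

*Step 5: shadows after the first conflict.* The times $t<\tau$ counted by $W$ are hazardous. By Lemma 4, they contribute at most $C\varepsilon_J$ to $\mathbb EW$.

A time $t\ge\tau$ is counted only if $T/2<\tau<2T$. Condition on $\mathcal F_\tau$ on this event. Discard the boundedly many times with $t-\tau<4s_1$. Group the others by $h\le t-\tau<2h$, where $h$ is a power of two with $2s_1\le h\le T$.

For small tuples, $h<L(\mathbf n)^2+s_1$ implies $L(\mathbf n)\ge\sqrt{h/2}$. Thus $k$ agents start actions in their sets $A_i(\sqrt{h/2})$ at time $t$. By Lemma 5, the conditional expected count is at most $C\sum_hh^{1-k/2}$. This is $O(\sqrt T)$, $O(J)$ and $O(1)$ for $k=1,2,3$, respectively.

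For medium tuples, use Lemma 5 with $L=\sqrt T$. The count is at most $C\sum_h(1+h/\sqrt T)h^{-(k-1)/2}$. This is $O(\sqrt T)$ for $k=1$ and $O(1)$ otherwise.

Multiplying these counts by $2^NM\varepsilon_J$ and adding the other contributions proves the lemma. ∎

**Lemma 7.** If a.s. no conflict occurs, then every $\sigma$ with $\kappa(\sigma)\ge2$ a.s. occurs finitely often.

*Proof.* By Lemma 4, hazardous steps have probability zero at late times. We may thus assume that $\sigma$ is not hazardous and use the preceding construction with $k=2$.

The support of $p_i(\cdot,t)$ is an interval. For some $\delta>0$ it contains all integers within $\delta t$ of $t/\mu_i$. Suppose that $\Pr(\mathbf n@t)>0$ and $L(\mathbf n)\le\delta T$. A shadow using the gaps towards the points $t/\mu_i$ then has positive probability at $t$, a contradiction.

So only tuples with $L(\mathbf n)>\delta T$ occur. Lemma 5 gives $\mathbb EX_J\le CT^{-1/2}$, which is summable over $J$. ∎

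### 5.3 Main Results

**Theorem 1.** Under Assumptions 1 and 2, fix a regime $(v,K)$ and consider plans without barriers.

(a) Suppose that all goals have index at most 2. From any vertices of the $K_i$ and for any $\epsilon>0$, some plan staying in $K$ is free of conflicts with probability at least $1-\epsilon$ and a.s. satisfies
$$\liminf_{T\to\infty}U_\Gamma(T)/f_{\kappa(\Gamma)}(T)>0\quad\text{for every goal }\Gamma.$$

(b) Take any plan that eventually stays in $K$, and any goal $\Gamma$. Almost surely on the event of finitely many conflicts, $U_\Gamma$ is bounded if $\kappa(\Gamma)\ge3$, and otherwise
$$\liminf_{T\to\infty}U_\Gamma(T)/f_{\kappa(\Gamma)}(T)<\infty .$$

(c) There is a plan staying in $K$ that a.s. avoids all conflicts and meets every goal infinitely often if and only if all goals have index at most 1.

*Proof.* Part (a) is Lemma 3, and (c) follows from Lemmas 3 and 7.

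In (b), index 0 is trivial. It suffices to argue on $\{\tau=\infty\}$ for each fixed $t_0$. Steps with an edge outside $K$ occur finitely often. Let $X_J$ now be summed over the other steps of $\Gamma$, and apply Lemma 6 with $k=\min\{\kappa(\Gamma),3\}$. All sums below start at a sufficiently large index.

For $k=3$, take $g=1$. Then
$$\sum_J\mathbb EX_J\le C\sum_J(2^{-J/2}+\varepsilon_J)\le C.\tag{2}$$

For $k\le2$, take $g=\max\{1,c\sqrt{\log J}\}$, with $c$ so small that $e^{Cg^2}=O(\sqrt J)$.

If $k=1$, put $B_J=\sum_{j\le J}2^{(j-J)/2}\varepsilon_j$. Then
$$\sum_{j\le J}\mathbb EX_j\le C2^{J/2}\big((\log J)^{-1/2}+\sqrt J\,B_J\big).$$
Since $\sum_JB_J<\infty$, we have $B_J\le1/J$ for infinitely many $J$.

If $k=2$, put $B_J=\sum_{j\le J}j\varepsilon_j$. Then
$$\sum_{j\le J}\mathbb EX_j\le CJ/\sqrt{\log J}+CB_J.$$
Here $\sum_JB_J/J^2\le2\sum_j\varepsilon_j<\infty$, whereas $\sum_J1/(J\sqrt{\log J})=\infty$. So $B_J\le J/\sqrt{\log J}$ for infinitely many $J$.

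In both cases, $\sum_{j\le J}\mathbb EX_j\le Cf_k(2^{J+1})$ along an infinite deterministic sequence of $J$. On $\{\tau=\infty\}$, the difference $U_\Gamma(2^{J+1})-\sum_{j\le J}X_j$ is bounded. Fatou's lemma along that sequence proves (b). ∎

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

1. Some plan with finitely many barriers satisfies all tasks with positive probability.
2. For every $\epsilon>0$, some such plan does so with probability at least $1-\epsilon$.
3. Some reachable regime has only goals of index at most 2.

These conditions are decidable and do not depend on the duration laws.

*Proof.* Assume 3. Execute the path from Definition 1 with a barrier before each move and one at the end. Then run Algorithm 1. Lemmas 1(a) and 3 give 2. Clearly 2 implies 1.

Assume 1, and measure time from the last barrier, if there is one. By Lemma 1(b), there are $v$ and $t_0$ such that, with positive probability, the execution satisfies all tasks, has valuation $v$, and has no conflict from $t_0$ on. On this event there are a.s. finitely many hazardous steps, by Lemma 4.

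Every use of a deleted edge is hazardous, and the walks are deterministic. So they use deleted edges finitely often and eventually stay in components $K_i$. The regime $(v,K)$ is reachable by Lemma 1(b). All its goals recur on the event above, so Theorem 1(b) gives 3.

Finally, there are finitely many regimes, and their indices are computable. Reachability is a finite graph search, because the backward evaluation stores only finitely many truth values. Condition 3 does not involve the laws. ∎

**Theorem 3.** Under Assumptions 1 and 2, fix a valuation and let $\kappa(\sigma)\ge3$. Take any plan and count from time 0 or from any barrier. For every $m\ge1$, the expected number of occurrences of $\sigma$ preceding both the first conflict and the $m$-th subsequent barrier is at most $Cm$.

*Proof.* At most $m$ barrier-free stretches are involved. In each, the agents start together with fresh durations. Extending their finite walks by silent self-loops changes no non-silent joint step. Apply (2) to $\sigma$ in each stretch, with $t_0=0$. The times before the first window contribute a constant. ∎

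This order is tight whenever $\sigma$ lies in the components of a regime and is not itself a conflict. The agents can then repeat $\sigma$ safely with one barrier before it and one before each participant's return walk.

The optimality in Theorem 1 concerns rates sustained at all large times. It does not exclude larger counts along a sparse sequence of times. We have not optimized the constants in Algorithm 1.

## 6 Example

Return to Example 1. For the valuation of any satisfying execution, the conflicts are the steps containing two interfering uploads. The accepting goals have index 0, and the remaining goal is the joint snapshot.

Every closed walk through $\mathit{snap}_i$ contains $\mathit{up}_i$. A set $P$ is therefore admissible exactly when no two robots outside $P$ interfere. So the index is the **vertex cover number** of $\mathcal H$. With finitely many barriers, Theorems 1 and 2 give the following.

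| Interference graph | Index | Attainable probability | Best sustained snapshot count, at small risk |
|---|---|---|---|
| No edges | 0 | $1$ | order $T$ |
| A star | 1 | $1$ | order $\sqrt{T/\log\log T}$ |
| A triangle, or two disjoint edges | 2 | arbitrarily close to $1$, never $1$ | order $\log T/\sqrt{\log\log T}$ |
| A four-clique, or three disjoint edges | 3 | $0$ | finite |

Team size alone is thus no obstacle. Arbitrarily many robots that interfere only with one hub need no synchronization. Three interfering pairs need a number of barriers linear in the expected number of safe snapshots.

In the warehouse study of [14], agents 1 and 2 load a heavy object together once, and this can be done in the synchronized prefix. The only recurrent collaboration involves agents 2 and 3, and it has index 0. That team can stop synchronizing after the prefix and still satisfy all three tasks almost surely.

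## 7 Summary and Future Work

For fixed plans under Assumptions 1 and 2, we have characterized when a team can stop synchronizing and how often it can collaborate afterwards. One punctual agent can be accommodated without risk, and two at arbitrarily small risk. Three require continued synchronization.

We have not treated tasks that need other agents' services under $\mathsf X$ or $\mathsf U$, such as several collaborations in direct succession. Action-dependent or non-log-concave durations also remain open, as do plans that react to the coincidences they observe.
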